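\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\UMD}{UMD}
\DeclareMathOperator*{\argmax}{argmax}

\title{On Accelerated Perceptrons in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

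\begin{abstract}
\noindent Novikoff's $1/\gamma^2$ bound for the Perceptron depends on the margin $\gamma$ and not on the number $n$ of examples. Accelerated Perceptrons give up this property: they take $O(\sqrt{\log n}/\gamma)$ iterations. They also rely on a strongly convex regularizer. We determine when acceleration is possible with no dependence on $n$. a) When the data are split between two machines, the smallest margin that can be handled in $T$ rounds is $\Theta(\beta_T/T)$, where $\beta_T$ is the norm of an alternating martingale transform. This holds, with universal constants, for every class of norms closed under $\ell_r$-sums. Hence $O(1/\gamma)$ rounds suffice \emph{if and only if} the class has the unconditional martingale difference (UMD) property. Strong convexity is neither necessary nor sufficient. b) For the $p$-norm Perceptron, $1<p<\infty$, the optimal number of rounds is $\Theta(\max\{p,\frac p{p-1}\}/\gamma)$ as $\gamma\to0$. c) In the Euclidean norm, one machine scanning the data in any fixed order needs only $O(\gamma^{-1}\log^{3/2}(1/\gamma))$ epochs, however large $n$ is. With sufficiently large polynomial memory $S$, the optimal number of epochs is $\min\{1/\gamma,(\log_S n/\gamma^2)^{1/3}\}$, up to powers of $\log(1/\gamma)$. The lower bounds are unconditional and apply to arbitrary randomized algorithms.
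\end{abstract}

\section{Introduction}
Suppose that a linear classifier separates $n$ labeled examples with margin $\gamma$. How many times must a learner go through the data to find a separator? For Rosenblatt's Perceptron the answer is $O(1/\gamma^2)$, whatever the value of $n$ \cite{Ros,Nov}. Accelerated Perceptrons \cite{SP,YKC,JST} lower this to $O(\sqrt{\log n}/\gamma)$, and Wang, Hanashiro, Guha and Abernethy \cite{WHGA} explained all of them as a game between two optimistic online learners. Their analysis shows what acceleration costs. The player who weights the examples pays the entropy $\log n$. The player who chooses the classifier needs a strongly convex regularizer, which leads to the rate $\sqrt{(p-1)\log n}/\gamma$ for data in an $\ell_p$-ball with $p\ge2$. They leave general margins and semidefinite programming for future work.

The factor $\log n$ erases the gain when the constraints are exponentially many or form a continuum, as in structured and robust classification. The recent $\widetilde O(\gamma^{-2/3})$ methods \cite{KOS1,KOS2} also carry powers of $\log n$. So it has been unclear in which geometries the Perceptron can be accelerated on Novikoff's terms, with a bound that involves the margin alone. We answer this question for data split between two machines, where a round consists of one message from each. The answer is given by
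\[
\beta_T=\sup\ \E\Big\|\sum_{t=1}^T(\f_{2t}-\f_{2t-1})\Big\|,
\]
with the supremum taken over martingales in the unit ball of the classifier's norm.

\begin{theorem}[informal]
In every normed space, $T$ rounds with $O(d\log T)$ bits per message separate any data of margin greater than $3\beta_T/T$. In every class of spaces closed under $\ell_r$-sums, no $T$-round protocol with messages of polynomial length separates all data of a margin less than $\beta_T/(480T)$.
\end{theorem}

Boundedness of $\beta_T$ is the UMD property of Banach space theory. So the Perceptron can be accelerated to $O(1/\gamma)$ rounds, uniformly in $n$, exactly in UMD geometries. This has the following consequences and extensions.
\begin{itemize}
\item \emph{$p$-norm Perceptron.} For $p\ge2$, the bound $\sqrt{(p-1)\log n}/\gamma$ can be replaced by $(p-1)/\gamma$. Among bounds free of $n$, this is optimal in both $p$ and $\gamma$. For $1<p<2$, where no dimension-free strongly convex regularizer exists, the optimal rate is $1/((p-1)\gamma)$.
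\item \emph{General margins and semidefinite programs.} Some norms have strongly convex regularizers and yet admit no $O(1/\gamma)$ bound free of $n$. Semidefinite feasibility over $D\times D$ matrices of bounded trace takes $O(\log D/\epsilon)$ rounds for any number of constraints.
\item \emph{A single stream.} In the Euclidean norm no machine has to hold a large part of the data. A deterministic mistake-driven learner that stores $O(1/\gamma^2)$ examples needs $O(\gamma^{-1}\log^{3/2}(1/\gamma))$ epochs in any fixed order. We also find the full dependence on $n$: up to logarithms of $1/\gamma$ and of the memory, the optimal number of epochs is
\[
\min\Big\{\frac1\gamma,\ \Big(\frac{\sqrt{\log n}}{\gamma}\Big)^{2/3}\Big\}.
\]
\end{itemize}

The algorithms use no momentum. In each round every example is shown some iterate that classifies it correctly, so the average of those iterates classifies it correctly too. Different examples are shown different iterates. Acceleration comes from making the differences cancel, so that all these averages nearly coincide.

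\section{Related Work}
\paragraph{Accelerated Perceptrons.} The game framework of \cite{WHGA} was extended to mirror descent and steepest descent in \cite{WHMA}. Karmarkar, O'Carroll and Sidford obtained $\widetilde O(\gamma^{-2/3})$ matrix-vector products \cite{KOS1,KOS2}, an exponent that appears earlier in ball acceleration \cite{CJJS}. Kornowski and Shamir \cite{KS} proved lower bounds for deterministic algorithms with a matrix-vector oracle, and Wu and Fang \cite{WF} treated randomized ones. Our lower bounds do not restrict how the data are accessed. Sherman \cite{She} showed, for the $\ell_\infty$-ball and with a factor $\log n$, that acceleration can occur without strong convexity. For two machines and the Euclidean norm, an $O(1/\gamma)$ bound free of $n$ follows by applying Nesterov's method to squared distances.

\paragraph{Distributed and streaming learning.} Protocols for linear classifiers were studied in \cite{BBFM,DPSV}. Our sampling step is Clarkson's reweighting \cite{Cla}, which was brought to streams by Assadi, Karpov and Zhang \cite{AKZ} and combined with an averaging argument by Assadi \cite{Ass}. Both of our lower bounds reduce from pointer chasing \cite{NW,MYZ}. The second one uses a telescoping chain of the kind familiar from oracle lower bounds \cite{CJJS,KS}.

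\paragraph{Martingales and online learning.} Martingale type characterizes the rates of mirror descent \cite{SST}. Foster, Rakhlin and Sridharan \cite{FRS} showed that UMD governs data-dependent regret bounds, using Burkholder's method \cite{Bur}. We use that method together with a fixed-point step in the style of defensive forecasting \cite{VTS}. To our knowledge, the equivalence between UMD and acceleration is new.

\paragraph{Chasing convex bodies.} Our Euclidean learner plays a Gaussian variant of the Steiner point, and its one-step estimate adapts an argument of Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}. Averaged projections of perturbed points are also used in \cite{Chase}. Our rule for choosing the noise borrows eigenvalue thresholding from online PCA \cite{KL}.

\section{Preliminaries}
\paragraph{Notation.} Let $X=(\R^d,\|\cdot\|)$ be a normed space with unit ball $\B$ and dual norm $\|\cdot\|_*$. The space $\ell_r^M(X)$ is $X^M$ with norm $(\frac1M\sum_i\|\x_i\|^r)^{1/r}$. We write $[n]=\{1,\dots,n\}$, and $\Pi_P$ for the Euclidean projection onto $P$. The letters $c,C$ denote positive universal constants. We absorb labels into examples by setting $\ba_i=y^{(i)}\x^{(i)}$. A \emph{separator} is a vector $\w$ with $\langle\ba_i,\w\rangle>0$ for all $i\in[n]$.

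\begin{ass}\label{ass}
We have $\|\ba_i\|_*\le1$ for all $i$, and some $\w^*\in\B$ satisfies $\langle\ba_i,\w^*\rangle\ge\gamma$ for all $i$. The learner knows $\gamma$.
\end{ass}

\paragraph{Rounds and epochs.} In the \emph{distributed} model the examples are divided arbitrarily among $m\ge2$ machines. In each round, machines $1,\dots,m$ broadcast one message each, in this order. The output is determined by the messages. In the \emph{streaming} model the examples arrive in a fixed, arbitrary order, an epoch is one scan, and the output is determined by the final memory state. In both models, public random bits and local computation are free. A randomized algorithm must succeed with probability at least $2/3$.

\paragraph{Martingale transforms.} All martingales are defined on finite probability spaces. Put
\[
\beta_{T,m}(X)=\sup\ \E\max_{j\in[m]}\Big\|\sum_{t=0}^{T-1}(\f_{mt+j}-\f_{mt+1})\Big\|,\qquad \beta_T(X)=\beta_{T,2}(X),
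\]
where $(\f_1,\dots,\f_{mT})$ ranges over martingales with values in $\B$. These numbers are at least $1$ and are nondecreasing in $T$. For $1<r<\infty$, the constant $\UMD_r(X)$ is the least $C'$ such that $\|\sum_j\varepsilon_j\mathbf d_j\|_{L_r(X)}\le C'\|\sum_j\mathbf d_j\|_{L_r(X)}$ for all martingale difference sequences $(\mathbf d_j)$ and all signs $\varepsilon_j$. See \cite[Chapter 4]{HNVW}.

\paragraph{Pointer chasing.} Alice holds $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$, where $N$ is even. Let $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. Define $z_0=1$ and $z_j=\pi_j(z_{j-1})$.

\begin{lemma}[{\cite[Theorem 1.2 and Corollary 1.3]{MYZ}}]\label{lem:pc}
There is $c_0>0$ such that every public-coin protocol with at most $k-1$ messages, Alice speaking first, that outputs the parity of $z_k$ with error at most $1/3$ communicates at least $c_0N/k$ bits.
\end{lemma}

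\section{Understanding Acceleration in Every Norm}\label{sec:norm}
We first turn an upper bound on $\beta_T$ into a protocol, and then turn a lower bound on $\beta_T$ into a hard data set. The proofs are in Appendix \ref{app:norm}.

\subsection{A Perceptron from a Martingale Inequality}
We solve a slightly more general problem. Machine $j$ holds a closed convex set $K_j\subseteq\B$, the sets have a common point $\w^*$, and we want a point close to all of them. For classification, $K_j$ consists of the vectors in $\B$ with margin at least $\gamma$ on the examples of machine $j$.

At turn $s\in[mT]$, machine $j(s)\equiv s\pmod m$ announces a point of its own set. Let $V=(V_1,\dots,V_m)$ record the sum of each machine's announcements. Write $V\oplus_s\w$ for the result of adding $\w$ to $V_{j(s)}$, and put $\spr(V)=\max_j\|V_j-V_1\|$. At the end $V_j/T\in K_j$, so it is enough to keep the spread small. If the announcements formed a martingale, the expected spread would be at most $\beta_{T,m}$. To make a deterministic sequence obey such a bound, define for $\w\in2\B$
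\begin{equation}\label{eq:U}
U_s(\w,V)=\sup\ \E\,\spr\big(V\oplus_{s+1}\f_{s+1}\oplus_{s+2}\cdots\oplus_{mT}\f_{mT}\big).
\end{equation}
Here $(\f_{s+1},\dots,\f_{mT})$ ranges over martingales in $2\B$ with mean $\w$, and $U_{mT}(\w,V)=\spr(V)$. The function $U_s$ is concave in $\w$, and $\partial U_s$ denotes its superdifferential in $\w$. The machines maintain an affine upper bound $\ell_s$ on $U_s(\cdot,V)$ that is small at $\w^*$.

\begin{algorithm}[ht]
\caption{Accelerated Perceptron for an arbitrary norm}\label{alg:norm}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\beta=\beta_{T,m}(X)$, $\eta=1/(4mT)$, $V=0$, $\ell_0\equiv2\beta$.
\FOR{$s=1,\dots,mT$, machine $j(s)$}
\STATE Set $C_s=\{\x\in K_{j(s)}:\ell_{s-1}(\x)\le2\beta+3(s-1)\eta\}$.
\STATE Find $\w_s$ and $\theta_s\in\partial U_s(\w_s,V\oplus_s\w_s)$ with $\w_s\in\argmax_{\x\in C_s}\langle\theta_s,\x\rangle$.
\STATE Set $\tilde\ell_s(\x)=U_s(\w_s,V\oplus_s\w_s)+\langle\theta_s,\x-\w_s\rangle$.
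\STATE Broadcast, from fixed finite nets, a point $\hat\w_s\in\B$ with $\|\hat\w_s-\w_s\|\le\eta$ and an affine function $\ell_s$ with $\tilde\ell_s+\eta\le\ell_s\le\tilde\ell_s+3\eta$ on $\B$.
\STATE All machines set $V\leftarrow V\oplus_s\hat\w_s$.
\ENDFOR
\STATE \textbf{Output:} $\overline\w=V_1/T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:norm} is well defined, takes $T$ rounds, and uses $O(d\log(mT))$ bits per message. Its output lies in $\B$ and within distance $3\beta_{T,m}(X)/T$ of every $K_j$. In particular, under Assumption \ref{ass},
\[
\min_{i\in[n]}\langle\ba_i,\overline\w\rangle\ge\gamma-\frac{3\beta_{T,m}(X)}T.
\]
Moreover, $\beta_{T,m}(X)\le4(\log_2m+3)\,\beta_T(X)$.
\end{theorem}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
For every $X$, $T\ge1$, $r\in[1,\infty]$ and even $N$, there is $M=O(T^3\log N)$ with the following property. Every randomized $T$-round protocol for two machines that finds a separator for all data satisfying Assumption \ref{ass} in $\ell_r^M(X)$ with
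\[
\gamma=\frac{\beta_T(X)}{480\,T}
\]
communicates at least $cN/T-2$ bits. The hard data sets have $\log n=O(T\log N)$.
\end{theorem}

\paragraph{Remark.} For fixed $X$ and $T$, the dimension is $O(\log N)$, so the communication must be exponential in the dimension. In the hard data sets, one machine holds the positive examples and the other holds the negative ones. We place copies of an extremal martingale on a tree. This gives each leaf a feature vector and a classifier, and the sign of the inner product between two different leaves is the parity of the depth at which they part.

\subsection{Acceleration Is Equivalent to UMD}
Let $1<r<\infty$, and let $\X$ be a class of finite-dimensional normed spaces that is closed, up to isometry, under $X\mapsto\ell_r^M(X)$. Put $\beta_T(\X)=\sup_{X\in\X}\beta_T(X)$ and $\mathsf U=\sup_{X\in\X}\UMD_r(X)\in[1,\infty]$. Closing a class under $\ell_r$-sums does not change $\mathsf U$, by Fubini's theorem. Let $T^*(\gamma)$ be the least number of rounds in which two machines can find a separator under Assumption \ref{ass}, for all $X\in\X$ and all $n$, with messages of length polynomial in $d$ and $\log n$. The polynomial may depend on $\gamma$.

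\begin{corollary}\label{cor:umd}
If $\gamma>3\beta_T(\X)/T$, then $T^*(\gamma)\le T$. If $\gamma<\beta_T(\X)/(480T)$, then $T^*(\gamma)>T$. Consequently,
\[
\frac{\mathsf U}{960}\le\liminf_{\gamma\to0}\gamma T^*(\gamma)\le\limsup_{\gamma\to0}\gamma T^*(\gamma)\le3\,\mathsf U ,
\]
and $T^*(\gamma)=O(1/\gamma)$ if and only if $\mathsf U<\infty$.
\end{corollary}

\paragraph{$p$-norm Perceptron.} For data in the $\ell_p$-ball, the classifier lies in $\ell_q^d$, where $1/p+1/q=1$. This class is closed under $\ell_q$-sums, and $\mathsf U=\max\{p,q\}-1$ by Burkholder's theorem \cite{Bur}. Thus $T^*(\gamma)=\Theta(\max\{p,q\}/\gamma)$ as $\gamma\to0$, for every $1<p<\infty$.

\paragraph{Semidefinite programming.} The Schatten $q$-norm has $\UMD_q$ constant $O(\max\{p,q\})$ \cite{Ran}, so the same rate holds for it. On $D\times D$ matrices with $D\ge8$, the trace norm is within a factor $e$ of the Schatten $q$-norm with $p=\log D$. Hence it has $\beta_T=O(\log D)$. By Theorem \ref{thm:upper}, two machines holding intersecting closed convex sets of density matrices find a matrix within trace-norm distance $\epsilon$ of both in $O(\log D/\epsilon)$ rounds.

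\paragraph{Strong convexity does not suffice.} Let $\X$ consist of the spaces obtained from $\R$ by repeatedly taking $\ell_2$-sums and $\ell_{3/2}$-sums. They are $3/2$-convex and $2$-concave lattices with constants one, so their squared norms are uniformly strongly convex \cite[Theorem 1.f.1]{LT}, \cite{BCL}. The $p$-norm analysis of \cite{WHGA} uses only this property and gives $O(\sqrt{\log n}/\gamma)$ iterations. But Qiu \cite{Qiu} proved that $\mathsf U=\infty$ for this class. Here the dependence on $n$ cannot be removed.

\section{Beyond a Fixed Number of Machines}\label{sec:stream}
Algorithm \ref{alg:norm} lets each machine optimize over all of its data. Treating every example as a machine would bring back $\log n$. We now avoid both in the Euclidean case. Throughout this section, $\|\cdot\|=\|\cdot\|_2$ and $\gamma\le1/2$. The proofs are in Appendix \ref{app:stream}.

\subsection{A Perceptron with Stable Predictions}
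For a closed convex set $P$, a matrix $\Sigma\succeq0$ and $\xi\sim N(0,\Sigma)$, define
\[
\phi_P(\x)=\max_{\w\in P}\Big\{\langle\x,\w\rangle-\tfrac12\|\w\|^2\Big\},\qquad
\Phi(P,\Sigma)=\E\,\phi_P(\xi),\qquad \bc(P,\Sigma)=\E\,\Pi_P(\xi).
\]
Algorithm \ref{alg:feed} plays $\bc(P,\Sigma)$, where $P$ is cut out by its past mistakes. When it has moved too much along some direction, it adds noise in that direction, which damps later movement there. Its parameters are
\[
\lambda_j=\frac{2^j\gamma^2}4,\qquad \kappa_0=2\log\Big(1+\frac{16}{\gamma^2}\Big),\qquad \kappa=2(\kappa_0+4).
\]

\begin{algorithm}[ht]
\caption{Stable Perceptron: the operation $\textsc{Feed}(\ba)$}\label{alg:feed}
\begin{algorithmic}[1]
\STATE \textbf{Initial state:} $\w=0$; $P=\R^d$; mutually orthogonal subspaces $E_0=\R^d$ and $E_1=E_2=\dots=\{0\}$; matrices $H_0=H_1=\dots=0$. At all times, $\Sigma=\sum_j(\lambda_j-\lambda_0)\Pi_{E_j}$.
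\STATE If $\langle\ba,\w\rangle\ge\gamma/2$, return.
\STATE Set $P'=P\cap\{\x:\langle\ba,\x\rangle\ge\gamma\}$ and $\delta=\Phi(P,\Sigma)-\Phi(P',\Sigma)$. Set $P\leftarrow P'$.
\REPEAT
\STATE Set $\Delta=\bc(P,\Sigma)-\w$ and $\w\leftarrow\w+\Delta$. Call this a \emph{move} of \emph{weight} $\delta$.
\STATE For all $j$, add $(\Pi_{E_j}\Delta)(\Pi_{E_j}\Delta)^\top/\delta$ to $H_j$.
\STATE For all $j$, and all vectors $\bu$ of an orthonormal eigenbasis of $H_j$ with eigenvalue $\nu\ge\kappa$: subtract $\nu\bu\bu^\top$ from $H_j$, and transfer the direction $\bu$ from $E_j$ to $E_{j+1}$.
\STATE Let $\delta$ be half the increase in $\tr\Sigma$ caused by these transfers.
\UNTIL{$\delta=0$}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:stable}
Feed any sequence of examples satisfying Assumption \ref{ass}. There are at most $12/\gamma^2$ moves $\Delta_s$, and their weights satisfy $\sum_s\delta_s\le3/2$. For every $\ba$ with $\|\ba\|\le1$ and every set $I$ of moves,
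\begin{equation}\label{eq:stable}
\sum_{s\in I}|\langle\ba,\Delta_s\rangle|\le\Lambda\Big(\sum_{s\in I}\delta_s\Big)^{1/2},
\end{equation}
where $\Lambda=(1+\log_2(1+4/\gamma^2))\sqrt{\kappa+2}=O(\log^{3/2}(1/\gamma))$.
\end{proposition}

Thus the learner keeps Novikoff's mistake bound up to a constant, and its prediction at each point of the ball has polylogarithmic total variation.

\subsection{The Optimal Number of Epochs}
Algorithm \ref{alg:epoch} averages the classifiers that Algorithm \ref{alg:feed} holds at the starts of epochs. Its sampling steps are optional.

\begin{algorithm}[ht]
\caption{Epoch-averaged Perceptron}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of epochs $T$; optional sample size $R$. Set $M=\lfloor12/\gamma^2\rfloor+1$.
\FOR{$t=1,\dots,T$}
\STATE Let $\w_t$ be the current $\w$, and let $b_t(i)=|\{u\le t:\langle\ba_i,\w_u\rangle<\gamma/2\}|$.
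\STATE Scan the data and \textsc{Feed} every example. Let $\mu_t$ be the total weight of these moves.
\STATE (Optional.) During the scan, draw $M$ blocks of $\lfloor R/M\rfloor$ independent examples, choosing $\ba_i$ with probability proportional to $R^{b_t(i)/4}$.
\STATE (Optional.) After the scan, \textsc{Feed} the blocks in turn, stopping after the first block that causes no move.
\ENDFOR
\STATE \textbf{Output:} the average $\overline\w$ of those $\w_t$ with $\mu_t\le3/T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:epoch}
Under Assumption \ref{ass}, Algorithm \ref{alg:epoch} outputs $\overline\w$ with $\|\overline\w\|\le2$ and $\min_i\langle\ba_i,\overline\w\rangle\ge\gamma/4$ in each of the following settings.
\begin{enumerate}
\item Without sampling, for $T=O(\gamma^{-1}\log^{3/2}(1/\gamma))$. The algorithm is deterministic and stores at most $12/\gamma^2$ examples and $O(T\log(1/\gamma))$ bits.
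\item With $R\ge C\gamma^{-6}$, with probability at least $2/3$, for
\[
T=O\Big(\Big(\frac{1+\log_Rn}{\gamma^2}\Big)^{1/3}\log\frac1\gamma\Big).
\]
The algorithm stores $O(R)$ examples and $O(T\log(n/\gamma))$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:epochlower}
Let $\gamma\le1/26$, $S\ge1/\gamma$ and $n\ge S^C$. There is $d=O(\gamma^{-3}\log S)$ such that every randomized streaming algorithm with $S$ bits of memory that finds a separator for all sets of $n$ examples in $\R^d$ satisfying Assumption \ref{ass} needs
\[
\Omega\Big(\min\Big\{\frac1\gamma,\ \Big(\frac{\log_Sn}{\gamma^2}\Big)^{1/3}\Big\}\Big)
\]
epochs.
\end{theorem}

\paragraph{Remark.} Each hard example has an $O(d)$-bit description. Hence the two theorems match up to a factor $O(\log^{3/2}(1/\gamma))$ once $S$ exceeds a fixed polynomial in $1/\gamma$, $\log n$ and the bit length of an example. The cost of having many examples grows like $(\log n)^{1/3}$ until it reaches $1/\gamma$, and then stops growing.

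\section{Conclusion}
For two machines, the rate of linear separation that holds uniformly in $n$ is determined by martingale transforms, and it is $O(1/\gamma)$ exactly in UMD geometries. For a single Euclidean stream, we determined the dependence on both $n$ and $\gamma$ up to powers of $\log(1/\gamma)$. These results concern rounds, epochs and memory. We make no claim about running time, and Algorithm \ref{alg:norm} in particular solves a fixed-point problem at each turn. An efficient version of it, and a single-stream algorithm for all UMD norms, remain open.

\appendix
\section{Proofs of Section \ref{sec:norm}}\label{app:norm}

\subsection{Proof of Theorem \ref{thm:upper}}
\paragraph{Properties of $U_s$.} Definition \eqref{eq:U} gives four facts.
\begin{enumerate}
\item[(U1)] $U_s(\cdot,V)$ is concave on $2\B$. Indeed, two martingales can be mixed by a coin that is revealed at the first step.
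\item[(U2)] Changing one component of $V$ by $\x$ changes $U_s(\w,V)$ by at most $\|\x\|$.
\item[(U3)] $U_s(\w,V\oplus_s\w)\le U_{s-1}(\w,V)$, since we may take $\f_s=\w$ on the right.
\item[(U4)] $U_0(\w,0)\le2\beta$, by scaling.
\end{enumerate}
For every $V$ that occurs, each final sum in \eqref{eq:U} consists of $T$ points of $2\B$. So $0\le U_s\le4T$. If $\w\in\B$ and $\theta\in\partial U_s(\w,V)$, then $0\le U_s(\w+\x,V)\le4T+\langle\theta,\x\rangle$ for all $\x\in\B$. Hence $\|\theta\|_*\le4T$.

\paragraph{The invariant.} Let $V^s$ be the value of $V$ after turn $s$. We show by induction that the turn can be carried out, and that
\begin{equation}\label{eq:inv}
U_s(\cdot,V^s)\le\ell_s\ \text{ on }\B,\qquad \ell_s(\w^*)\le2\beta+3s\eta .
\end{equation}
For $s=0$ this is (U4). Suppose it holds for $s-1$. Then $C_s$ is compact and convex, and it contains $\w^*$.

For $\w\in C_s$, put $\Theta(\w)=\partial U_s(\w,V^{s-1}\oplus_s\w)$. This set is convex and lies in the dual ball of radius $4T$. It is nonempty because $\w$ is interior to $2\B$. By (U1) and (U2), $U_s$ is jointly continuous for $\w\in\B$, and is continuous in $V$ at every point of $2\B$. We may therefore pass to limits in the supergradient inequality, so $\Theta$ has a closed graph. Apply Kakutani's theorem, on the product of $C_s$ and that dual ball, to
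\[
(\w,\theta)\longmapsto\Big(\argmax_{\x\in C_s}\langle\theta,\x\rangle\Big)\times\Theta(\w).
\]
A fixed point is a pair $(\w_s,\theta_s)$ as required in line 4.

By concavity, $\tilde\ell_s\ge U_s(\cdot,V^{s-1}\oplus_s\w_s)$. By (U2), it follows that $\ell_s\ge\tilde\ell_s+\eta\ge U_s(\cdot,V^s)$ on $\B$. Moreover,
\[
\tilde\ell_s(\w^*)\le\tilde\ell_s(\w_s)\le U_{s-1}(\w_s,V^{s-1})\le\ell_{s-1}(\w_s)\le2\beta+3(s-1)\eta .
\]
These four steps use $\w^*\in C_s$, (U3), the induction hypothesis and $\w_s\in C_s$, respectively. Since $\ell_s\le\tilde\ell_s+3\eta$, this proves \eqref{eq:inv}.

\paragraph{Accuracy and message length.} At $s=mT$, the invariant gives $\spr(V^{mT})\le2\beta+3/4$. By convexity of $K_j$, the point $V_j^{mT}/T$ is within $\eta$ of $K_j$. So the distance from $\overline\w$ to $K_j$ is at most $\eta+(2\beta+3/4)/T\le3\beta/T$.

We have $|\tilde\ell_s|\le12T$ on $\B$. The affine functions with this property form a ball in a normed space of dimension $d+1$. This ball has an $\eta$-net of size at most $(1+24T/\eta)^{d+1}$, and we take $\ell_s$ to be a nearest net element plus $2\eta$. Similarly, $\B$ has an $\eta$-net of size at most $(1+2/\eta)^d$. Each message thus has $O(d\log(mT))$ bits.

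\paragraph{Dependence on $m$.} Fix a martingale in $\B$ and $j\ge2$, and put $Z_t=\sum_{u<t}(\f_{mu+j}-\f_{mu+1})$. Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $t\in(\tau_i,T]$ with $\|Z_t-Z_{\tau_i}\|\ge2\beta_T$, or $\infty$ if there is none. Condition on the history up to a finite $\tau_i$, and apply the definition of $\beta_T$ to the remaining martingale stopped at $\tau_{i+1}$. Markov's inequality shows that $\tau_{i+1}$ is finite with conditional probability at most $1/2$.

Hence the number $n_j$ of finite $\tau_i$ with $i\ge1$ satisfies $\Pr[n_j\ge i]\le2^{-i}$, and a union bound gives $\E\max_jn_j\le\log_2m+2$. The increments of $Z$ have norm at most $2$, so $\|Z_T\|\le(n_j+1)(2\beta_T+2)\le4(n_j+1)\beta_T$. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{Step 1: a martingale with no net drift.} Choose a martingale $(\f_1,\dots,\f_{2T})$ in $\B$ that attains at least half of $\beta_T=\beta_T(X)$. Let $\g$ be a norming functional of $\sum_t(\f_{2t}-\f_{2t-1})$, so that $\|\g\|_*\le1$. Put $\f_0=\E\f_1$ and $e_j=\E\langle\g,\f_j\rangle$. Then $\sum_t(e_{2t}-e_{2t-1})\ge\beta_T/2$.

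Let $\rho=e_{2T}-e_0\in[-2,2]$. Fix $\x,\x^*$ with $\|\x\|=\|\x^*\|_*=\langle\x^*,\x\rangle=1$. Let $\varepsilon$ be an independent uniform sign revealed at time $1$. Replace $\f_j$ by $(\f_j+\varepsilon\x)/2$ for $j\ge1$, and $\g$ by $(\g-\rho\varepsilon\x^*)/3$. Both stay in their unit balls. The number $e_0$ becomes $e_0/6$, and $e_j$ becomes $(e_j-\rho)/6$ for $j\ge1$. We may therefore assume that $e_{2T}=e_0$. Extend $e_j$ by this common value to all $j<0$ and $j>2T$. Then, for some $b\ge\beta_T/12$,
\begin{equation}\label{eq:zigzag}
\sum_{j\text{ even}}(e_j-e_{j-1})=b,\qquad \sum_{j\text{ odd}}(e_j-e_{j-1})=-b.
\end{equation}

Generate the filtration from independent uniform variables $\omega_1,\dots,\omega_{2T}\in[0,1]$, where $\omega_j$ selects the next atom. Then $\f_j$ is a function of $\omega_1,\dots,\omega_j$, and $\g$ is a function of $\omega=(\omega_1,\dots,\omega_{2T})$. Suppose that $\omega$ and $\omega'$ share the coordinates of index at most $j$ and are otherwise independent. The martingale property gives, for every integer $j$,
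\begin{equation}\label{eq:share}
\E\langle\g(\omega),\f_{2T}(\omega')\rangle=e_j.
\end{equation}

\paragraph{Step 2: placing it on a tree.} Let $k=2T+4$. Give each leaf $\sigma\in[N]^k$ a sequence $(\omega_i^\sigma)_{i\in\mathbb Z}$ of uniform variables. For $i\le0$, the variable $\omega_i^\sigma$ is labeled by $i$. For $i\ge1$, it is labeled by $(i,\sigma_1,\dots,\sigma_{\min\{i,k\}})$. Variables with the same label are equal, and variables with different labels are independent. Draw one independent shift $u$ uniformly from $\{-T-2,\dots,T\}$. Let $\f^\sigma$ and $\g^\sigma$ be the values of $\f_{2T}$ and $\g$ at $(\omega^\sigma_{1-2u},\dots,\omega^\sigma_{2T-2u})$.

Suppose $\sigma\ne\sigma'$ have a longest common prefix of length $j$. They share exactly the variables of index at most $j$. By \eqref{eq:share},
\[
\E\langle\g^\sigma,\f^{\sigma'}\rangle=F(j):=\frac1{2T+3}\sum_{u=-T-2}^Te_{j+2u}.
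\]
For $1\le j<k$, the indices $j+2u$ include all integers in $[2T]$ with the parity of $j$. Put $h=b/(2T+3)\ge\beta_T/(60T)$. By \eqref{eq:zigzag}, $F(j)-F(j-1)$ equals $h$ for even $j$ and $-h$ for odd $j$. With $\tau=F(0)-h/2\in[-1,1]$, we obtain
\[
F(j)-\tau=(-1)^jh/2\qquad(0\le j<k).
\]

Take $M'$ independent copies of this construction. The inner products lie in $[-1,1]$, and $h\ge1/(60T)$. By Hoeffding's inequality and a union bound over $N^{2k}$ pairs, some $M'=O(T^3\log N)$ admits an outcome in which, for all $\sigma\ne\sigma'$, the average of $\langle\g^\sigma,\f^{\sigma'}\rangle$ over the copies is within $h/4$ of its expectation. Fix such an outcome and let $M=2M'$.

Let $\w_\sigma\in\ell_r^M(X)$ consist of the $M'$ copies of $\f^\sigma$, followed by $M'$ copies of $\x$. Let $\ba_\sigma$ consist of the copies of $\g^\sigma$, followed by $M'$ copies of $-\tau\x^*$. It acts on $\ell_r^M(X)$ by the average of the coordinatewise pairings. Then $\|\w_\sigma\|\le1$ and $\|\ba_\sigma\|_*\le1$. For distinct leaves with a longest common prefix of length $j$,
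\begin{equation}\label{eq:parity}
(-1)^j\langle\ba_\sigma,\w_{\sigma'}\rangle\ge\frac h8\ge\frac{\beta_T}{480T}.
\end{equation}

\paragraph{Step 3: the reduction.} Take an instance of pointer chasing, and set $\sigma_0=1$ for every leaf. Consider only leaves with $\sigma_k$ even. Alice, as machine $1$, takes $-\ba_\sigma$ for every such leaf that satisfies $\sigma_j=\pi_A(\sigma_{j-1})$ for all odd $j$. Bob takes $+\ba_\sigma$ for every such leaf that satisfies $\sigma_j=\pi_B(\sigma_{j-1})$ for all even $j$. Thus $n\le2N^k$. Let $z=(z_1,\dots,z_k)$.

If $z_k$ is even, then both $\ba_z$ and $-\ba_z$ occur, and there is no separator. If $z_k$ is odd, then every chosen leaf differs from $z$. Alice's leaves first differ from $z$ at an even position, so their common prefixes with $z$ have odd length. Bob's have even length. By \eqref{eq:parity}, Assumption \ref{ass} holds with $\w^*=\w_z$.

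The players run the $T$-round protocol, stopping it if it exceeds its budget. Alice reports whether its output separates her examples, and Bob announces whether it separates all examples. This computes the parity of $z_k$ with error at most $1/3$, using $2T+2\le k-1$ messages and two extra bits. Lemma \ref{lem:pc} finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:umd}}
The first assertion is Theorem \ref{thm:upper}. For the second, choose $X\in\X$ with $\gamma\le\beta_T(X)/(480T)$ and let $N\to\infty$ in Theorem \ref{thm:lower}. Both $d$ and $\log n$ are $O(\log N)$, so polynomial messages are too short. Since $\beta_T(\X)$ is nondecreasing, the limits follow once we show that
\[
\mathsf U/2\le\sup_T\beta_T(\X)\le\mathsf U .
\]

For the right inequality, put $\mathbf d_1=\f_1$ and $\mathbf d_j=\f_j-\f_{j-1}$. Then $\sum_{j\text{ even}}\mathbf d_j=\frac12\sum_j\mathbf d_j+\frac12\sum_j(-1)^j\mathbf d_j$. For a martingale in $\B$, this has $L_r$-norm at most $(1+\mathsf U)/2\le\mathsf U$.

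For the left inequality, recall that $\UMD_r(X)$ can be computed on martingales of the form $\f_j(\omega)=\sum_{i\le j}\omega_i\mathbf v_i(\omega_1,\dots,\omega_{i-1})$, with $\omega$ uniform on $\{\pm1\}^k$ \cite[Theorem 4.2.5]{HNVW}. Normalize $\|\f_k\|_{L_r(X)}=1$. Using coordinatewise products, define
\[
\mathbf F_j(\omega)=\big(\f_j(\omega\omega')\big)_{\omega'\in\{\pm1\}^k}\in\ell_r^{2^k}(X).
\]
This is a martingale in the unit ball. At every $\omega$, a signed sum of its differences has norm equal to the $L_r(X)$-norm of the same sum for $\f$. By inserting zero differences, any subset of the differences can be made the set of even-indexed ones. The terms with sign $+1$ and the terms with sign $-1$ therefore each contribute at most $\sup_T\beta_T(\X)$. \qed

\section{Proofs of Section \ref{sec:stream}}\label{app:stream}

\subsection{Proof of Proposition \ref{prop:stable}}
The function $\phi_P$ is convex, and its gradient $\Pi_P$ is $1$-Lipschitz. A move is caused either by a cut of $P$ or by an increase of $\Sigma$.

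\begin{lemma}\label{lem:move}
Let $\Delta$ be a move of weight $\delta$, made with covariance $\Sigma$ in line 5, where $\tr\Sigma\le1$. Then
\[
\delta\ge\gamma^2/8,\qquad \|\Delta\|^2\le2\delta,\qquad \Delta^\top\Sigma\Delta\le\kappa_0\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $\g$ be a standard Gaussian vector.

\emph{A cut from $P$ to $P'$.} Put $D=\phi_P-\phi_{P'}$ and $\xi=\Sigma^{1/2}\g$, so that $\E D(\xi)=\delta$ and $\E\nabla D(\xi)=-\Delta$. The objective defining $\phi_P$ is $1$-strongly concave, so $D\ge\frac12\|\Pi_P-\Pi_{P'}\|^2=\frac12\|\nabla D\|^2$. Hence $\|\Delta\|^2\le\E\|\nabla D(\xi)\|^2\le2\delta$. The move raises $\langle\ba,\w\rangle$ by at least $\gamma/2$, so $\delta\ge\gamma^2/8$.

Gaussian integration by parts gives $-\Sigma^{1/2}\Delta=\delta\,\E[\g\varrho]$, where $\varrho=D(\xi)/\delta$ is a probability density with respect to the law of $\g$. For every vector $\mathbf v$, the entropy inequality gives $\E[\langle\mathbf v,\g\rangle\varrho]\le\E[\varrho\log\varrho]+\|\mathbf v\|^2/2$. Take $\mathbf v=\E[\g\varrho]$ and apply Jensen's inequality to get
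\[
\|\E[\g\varrho]\|^2\le2\,\E[\varrho\log\varrho]\le2\log\E\varrho^2 .
\]
Since $\Sigma\preceq I$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}D(\xi)\le\E\|\nabla D(\xi)\|^2\le2\delta$. Thus $\E\varrho^2\le1+2/\delta\le1+16/\gamma^2$, which proves the third bound.

\emph{An increase from $\Sigma^-$ to $\Sigma=\Sigma^-+\Gamma$.} A transfer out of $E_j$ adds $\lambda_j\bu\bu^\top$ to the covariance. So $\Gamma\succeq0$ and $\delta=\frac12\tr\Gamma\ge\lambda_0/2=\gamma^2/8$. Let $\zeta\sim N(0,\Gamma)$, and put $D(\x)=\E\phi_P(\x+\zeta)-\phi_P(\x)$. Convexity and smoothness give $0\le D\le\delta$ and $\|\nabla D\|\le\E\|\zeta\|\le\sqrt{2\delta}$. With $\xi=(\Sigma^-)^{1/2}\g$ we have $\Delta=\E\nabla D(\xi)$, so $\|\Delta\|^2\le2\delta$. Integration by parts gives $\|(\Sigma^-)^{1/2}\Delta\|=\|\E[\g D(\xi)]\|\le\delta$. Finally, $\Delta^\top\Gamma\Delta\le4\delta^2$ and $\kappa_0\ge5$.
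\end{proof}

\paragraph{The noise stays bounded.} Let $\Sigma_s$ be the covariance at move $s$, and let $\Delta_{s,j}$ be the projection of $\Delta_s$ onto $E_j$ at that time. We show by induction that $\tr\Sigma_s\le1$. We have $\Sigma_1=0$. Suppose the bound holds through move $s$.

The potential $\Phi$ starts at $0$. It is always at least $-1/2$, because $\w^*\in P$. A cut lowers it by the weight of the move, and an increase of $\Sigma$ raises it by at most the weight of the move. The moves of the second kind have total weight $\frac12\tr\Sigma_s$. Therefore
\begin{equation}\label{eq:budget}
\sum_{u\le s}\delta_u\le\tfrac12+\tr\Sigma_s\le\tfrac32 .
\end{equation}
Let $n_j$ count the transfers out of $E_j$, including those just after move $s$. Each removes trace at least $\kappa$ from $H_j$, so $\kappa n_j\le\sum_{u\le s}\|\Delta_{u,j}\|^2/\delta_u$. By Lemma \ref{lem:move} and $2\lambda_0\le4\delta_u$,
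\[
\kappa\tr\Sigma_{s+1}=\kappa\sum_j\lambda_jn_j\le\sum_{u\le s}\frac{\Delta_u^\top(\Sigma_u+\lambda_0I)\Delta_u}{\delta_u}\le(\kappa_0+4)\sum_{u\le s}\delta_u\le\kappa .
\]
This completes the induction. By \eqref{eq:budget} and $\delta_u\ge\gamma^2/8$, there are at most $12/\gamma^2$ moves. In particular, \textsc{Feed} terminates. A nonzero $E_j$ has $\lambda_j-\lambda_0\le1$, so at most $1+\log_2(1+4/\gamma^2)$ indices $j$ are ever used.

\paragraph{Movement in a fixed direction.} Fix $j$. The matrix $\sum_s\Delta_{s,j}\Delta_{s,j}^\top/\delta_s$ is the final $H_j$ plus the terms $\nu\bu\bu^\top$ removed from it. The range of $H_j$ always lies in $E_j$. A removed direction enters $E_{j+1}\oplus E_{j+2}\oplus\cdots$, which only grows and is always orthogonal to $E_j$. So the removed directions are orthonormal, and they are orthogonal to the range of the final $H_j$.

Before each addition, all eigenvalues of $H_j$ are below $\kappa$, and each added term has norm at most $2$. Hence every removed eigenvalue is at most $\kappa+2$, and
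\[
\sum_s\Delta_{s,j}\Delta_{s,j}^\top/\delta_s\preceq(\kappa+2)I .
\]
By Cauchy--Schwarz, $\sum_{s\in I}|\langle\ba,\Delta_{s,j}\rangle|\le\sqrt{\kappa+2}\,(\sum_{s\in I}\delta_s)^{1/2}$. Summing over $j$ proves \eqref{eq:stable}. \qed

\subsection{Proof of Theorem \ref{thm:epoch}}
Every iterate satisfies $\|\w\|\le\|\Pi_P(0)\|+\E\|\xi\|\le2$. Let $G=\{t:\mu_t\le3/T\}$. Since $\sum_t\mu_t\le3/2$, we have $|G|\ge T/2$. Let $b=\max_ib_T(i)$.

Fix an example $\ba_i$. Just after it is fed in scan $t$, the current point satisfies $\langle\ba_i,\w\rangle\ge\gamma/2$. Hence $\gamma/2-\langle\ba_i,\w_t\rangle$ is at most the sum of $|\langle\ba_i,\Delta_s\rangle|$ over the moves of that scan. This deficit is positive for at most $b$ indices $t\in G$, and the moves of those scans have total weight at most $3b/T$. By \eqref{eq:stable},
\begin{equation}\label{eq:avg}
\langle\ba_i,\overline\w\rangle\ge\frac\gamma2-\frac{2\Lambda}T\sqrt{\frac{3b}T}.
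\end{equation}
The right side is at least $\gamma/4$ when $T^3\ge192\Lambda^2b/\gamma^2$. Since $b\le T$, this holds for $T\ge14\Lambda/\gamma$, with or without sampling. This proves the first bound on $T$.

For the second bound, we may assume $T<14\Lambda/\gamma$. For large $C$, this gives $T\le R^{1/4}$. In epoch $t$, call $\w$ \emph{poor} if the examples with $\langle\ba_i,\w\rangle<\gamma/2$ have sampling probability greater than $R^{-1/2}$. Some block causes no move, because there are fewer than $M$ moves in total. Given the past, each block is independent of the point held when that block begins. So the probability that some block begins at a poor point and causes no move is at most
\[
TM\exp\big(-\lfloor R/M\rfloor/\sqrt R\big)\le1/3,
\]
where we used $R\ge C\gamma^{-6}$.

Outside this event, $\w_{t+1}$ is never poor for epoch $t$. The total weight $W_t=\sum_iR^{b_t(i)/4}$ then satisfies $W_1\le nR^{1/4}$ and $W_{t+1}\le(1+R^{-1/4})W_t$. Hence $R^{b/4}\le W_T\le enR^{1/4}$, that is, $b\le1+4\log_R(en)$. Substituting into \eqref{eq:avg} proves the second bound on $T$.

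It remains to count memory. The state of Algorithm \ref{alg:feed} is a function of the ordered list of examples that caused cuts. All $\w_t$ and $\mu_t$ are determined by this list and $2T$ positions in it, so $b_t(i)$ can be computed when $\ba_i$ arrives. The samples are drawn by independent weighted reservoirs. These need only the histogram of the values $b_t(i)$ seen so far, which takes $O(T\log n)$ bits. \qed

\subsection{Proof of Theorem \ref{thm:epochlower}}
\paragraph{Construction.} Let $\ell\ge1$, and let $k$ be a positive multiple of $2\ell$. By Hoeffding's inequality, there are normalized sign vectors $\bu_1,\dots,\bu_N$ in dimension $d'=O(k^2\log N)$ with $|\langle\bu_v,\bu_{v'}\rangle|\le1/(4k)$ for $v\ne v'$. Write $\w=(w_0,\w_1,\dots,\w_{k-1})\in\R\times(\R^{d'})^{k-1}$. For $v\in[N]$, define the linear functionals
\[
h(\w)=\frac{w_0}{\sqrt k},\qquad y_{0,v}=\mathbf 1[v=1]\,h,\qquad y_{j,v}(\w)=\langle\bu_v,\w_j\rangle\ \ (0<j<k),\qquad y_{k,v}=\mathbf 1[v\text{ odd}]\,h.
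\]
Given an instance of pointer chasing, put
\[
\psi_{j,v}=y_{j,\pi_j(v)}-y_{j-1,v}+h/k\qquad(j\in[k],\ v\in[N]).
\]
Divide the odd indices in $[k]$ into groups of size $\ell$, and do the same with the even indices. For each group $J$ and each $(v_j)_{j\in J}\in[N]^J$, create the example
\[
\frac1{3\sqrt\ell}\sum_{j\in J}\psi_{j,v_j}.
\]
Alice can create the examples of the odd groups, and Bob those of the even groups. There are at most $kN^\ell$ examples. The terms of one group involve disjoint blocks $\w_j$, and their total coefficient on $w_0$ has absolute value at most $2$. So the sum has squared norm at most $2\ell+4\le9\ell$, and each example has norm at most $1$.

\paragraph{The two cases.} Along the true path the functionals telescope:
\[
\sum_{j=1}^k\psi_{j,z_{j-1}}=y_{k,z_k}-y_{0,1}+h=\mathbf 1[z_k\text{ odd}]\,h .
\]
If $z_k$ is even, a nonempty set of examples sums to zero, and there is no separator.

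If $z_k$ is odd, take $w_0=\sqrt k$ and $\w_j=\bu_{z_j}$. Then $h(\w)=1$, and $y_{j,z_j}(\w)=1$ for all $j$. Thus $\psi_{j,v}(\w)=1/k$ for $v=z_{j-1}$. For other $v$, we have $y_{j-1,v}(\w)\le1/(4k)$ and $y_{j,\pi_j(v)}(\w)\ge-1/(4k)$, so $\psi_{j,v}(\w)\ge1/(2k)$. Since $\|\w\|\le\sqrt{2k}$, the data have margin at least $\sqrt\ell/(9k^{3/2})$.

\paragraph{Parameters.} Let $N$ be the least even integer greater than $2S^3/c_0$, and put
\[
\ell=\Big\lfloor\min\Big\{\frac{\log(n/S)}{\log N},\ \frac1{26\gamma}\Big\}\Big\rfloor .
\]
For $n\ge S^C$ with $C$ large, we have $\ell\ge1$ and $\ell=\Omega(\min\{\log_Sn,1/\gamma\})$. Let $k$ be the largest multiple of $2\ell$ that is at most $k_0=(\ell/(81\gamma^2))^{1/3}$. Since $\ell\le1/(26\gamma)$, we have $2\ell\le k_0\le1/\gamma$. Hence $k_0/2\le k\le S$. The margin is then at least $\gamma$, and the dimension is $O(\gamma^{-3}\log S)$. There are at most $n$ examples, and we repeat one to obtain exactly $n$.

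\paragraph{Simulation.} Place Alice's examples before Bob's. The players simulate $T$ epochs by exchanging the memory state $2T-1$ times, stopping the algorithm if it exceeds its budget. Bob returns the final state and reports whether the output separates his examples. Alice announces whether it separates all examples. This computes the parity of $z_k$ with error at most $1/3$, using $2T+1$ messages of at most $S+1$ bits each. If $2T+1\le k-1$, the total is at most $k(S+1)<c_0N/k$, contradicting Lemma \ref{lem:pc}. Therefore $T\ge(k-1)/2=\Omega((\ell/\gamma^2)^{1/3})$, which is the claimed bound. \qed

\end{document}
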